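\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\SFS}{\mathsf{S}}
\newcommand{\id}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}

\begin{document}
\title{Near-Optimal Quantization of Read-Once Arithmetic Expressions with Positive Denominators in Almost Linear Time}
\author{Claude}
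\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that distributional arithmetic can be nearly as accurate as optimal quantization and nearly as cheap as writing down the answer. Consider an expression built with $+,-,\times,\div$ from $k$ independent inputs in $[-2^b,2^b]$, each used once, whose denominators involve no subtraction and only inputs that are at least $2^{-b}$. We give a deterministic algorithm that returns $N$ atoms whose Wasserstein-1 (or Wasserstein-2) distance to the exact output law is at most $1+\varepsilon$ times the least possible, plus $2^{-b}$. When $kb/\varepsilon=N^{o(1)}$, it uses $N^{1+o(1)}$ real arithmetic operations and evaluations of the input distribution functions, and its intermediate results have $N^{1+o(1)}$ atoms. For sums with known mean the cost is also almost linear in $k$. For a fixed expression the algorithm attains Zador's constant, and it reaches error $\eta$ at cost $\eta^{-1-o(1)}$, against $\eta^{-2}$ for Monte Carlo. In contrast, computing the mean-split compression of a single sum exactly is 3SUM-hard.
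\end{abstract}

\section{Introduction}\label{s.intro}
A program with uncertain inputs has a probability distribution as its output. Distributional arithmetic computes this distribution without sampling. Each variable is stored as a measure with $N$ atoms, an operation on two independent variables produces up to $N^2$ atoms, and a compression step brings the count back to $N$ \cite{WD,BESS}. Floating-point arithmetic suggests what to ask of such a scheme. The answer should be close to the best one the format can hold, and the cost should be close to the size of the format.

Bilgin, Hallqvist Elias, Selby and Stanley-Marbell \cite{BESS} analyze the mean-split compression, which recursively cuts a distribution at its mean. Their work brings out three obstacles. The first is accuracy: mean-splitting misses the optimal rate $1/N$ for some heavy-tailed laws, while optimal quantizers were too expensive to include in their arithmetic experiments. The second is propagation: in those experiments, better representations of the operands did not always give a better result. The third is cost. One operation takes $\CO(N^2\log N)$ steps and has error of order $1/N$, which the Monte Carlo method matches with about $N^2$ samples \cite{BGM}. Later work \cite{ESS} bounds the error of general Lipschitz computational graphs by sums, over paths, of Lipschitz constants times the diameters and errors of the quantized inputs. That bound covers more programs than we do, but it makes no comparison with the best representation of the output.

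Two kinds of fast convolution are known. The fast Fourier transform on a uniform or multiscale grid (see \cite{FS} for a recent instance) has an error set by the grid, however well the result could be represented. Sparse convolution \cite{CH,CL,BN,BFN} is exact and takes time almost linear in the number of atoms of the result, which is typically $N^2$. Closest to our guarantee is the sparse recovery theorem of Indyk and Price \cite{IP}. From a short linear sketch of a measure on a grid, they recover an approximation whose Wasserstein-1 error is a small fraction of the optimal $N$-atom error. Their fast decoder is randomized, and it starts from a sketch of the target measure, which here is the unknown.

\subsection{Contributions}
The article removes all three obstacles for expressions in which each independent input occurs once and the denominators are free of cancellation. Its algorithm is deterministic, has almost linear cost in $N$, and competes with the optimal quantizer of the \emph{exact output of the whole expression}. No density, smoothness or condition number enters the approximation factor. To our knowledge no subquadratic deterministic algorithm with this guarantee has been published, even for one addition.

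Like floating-point arithmetic with guard digits, the algorithm keeps somewhat more than $N$ atoms in intermediate results and rounds to $N$ atoms once, at the end. For a sum of $k$ terms with known mean, the number of guard atoms depends only polylogarithmically on $k$.

We also show that exact mean-splitting of a sum is 3SUM-hard, and that allowing repeated inputs or cancellation in a denominator makes the problem as hard as counting satisfying assignments or solving Subset Sum.

\subsection{Theoretical main results}
For a probability measure $\mu$ on $\BR$, the optimal quantization error in the Wasserstein distance $W_p$ is
\[
e_{N,p}(\mu)=\inf\{W_p(\mu,\nu):\#\supp\nu\le N\}.
\]
An \emph{expression} is a binary tree whose $k$ leaves carry independent random variables, the \emph{inputs}, and whose other nodes carry one of $+,-,\times,\div$. Constants are allowed as inputs. A node is called \emph{positive} if it lies in the denominator (the right subtree) of some division. The expression is \emph{$b$-admissible}, for an integer $b\ge1$, if
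\begin{enumerate}
\item no positive node is a subtraction, and
\item the inputs at positive leaves take values in $[2^{-b},2^b]$, and all other inputs take values in $[-2^b,2^b]$.
\end{enumerate}
Thus signs and cancellation are unrestricted outside denominators. As in \cite{BESS}, we measure cost by counting operations on real numbers. An addition, subtraction, multiplication, division, comparison, or evaluation of the cumulative distribution function (CDF) of an input costs one unit.

\begin{theorem}\label{thm.main}
There are a deterministic algorithm and an absolute constant $C$ with the following property. Given a $b$-admissible expression with $k$ inputs and output law $\mu$, and given $p\in\{1,2\}$, $N\ge1$ and $\varepsilon\in(0,1]$, the algorithm returns a probability measure $\nu$ with at most $N$ atoms such that
\begin{equation}\label{e.main}
W_p(\mu,\nu)\le(1+\varepsilon)\,e_{N,p}(\mu)+2^{-b}.
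\end{equation}
With $\Lambda=4kb\log_2(2N)/\varepsilon$, the number of operations is at most
\begin{equation}\label{e.cost}
N\Lambda^{C}\exp\big(C\sqrt{\log N\log\Lambda}\big),
\end{equation}
and every intermediate distribution has at most $N\Lambda^C$ atoms.
\end{theorem}

The bound \eqref{e.cost} is polynomial in $N,k,b,1/\varepsilon$, and it is $N^{1+o(1)}$ when $kb/\varepsilon=N^{o(1)}$. One may increase $b$ to make the additive term negligible. For sums, the dependence on $k$ is almost linear as well.

\begin{theorem}\label{thm.sums}
Let $\mu$ be the law of $X_1+\dots+X_k$, where the $X_i$ are independent with values in $[-2^b,2^b]$, and suppose that the mean of $\mu$ is given. Let $p,N,\varepsilon$ be as above and put $\Lambda=4b\log_2(2kN)/\varepsilon$. Then a deterministic algorithm achieves \eqref{e.main} with at most $k$ times \eqref{e.cost} operations, and every intermediate distribution has at most $N\Lambda^C$ atoms. For identically distributed summands the factor $k$ can be dropped.
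\end{theorem}

For a fixed expression, a moment condition suffices outside the denominators, and the algorithm is asymptotically optimal in the sense of Zador's theorem.

\begin{corollary}\label{c.zador}
Let $p\in\{1,2\}$. Fix an expression in which no positive node is a subtraction, the inputs at positive leaves lie in a compact subset of $(0,\infty)$, and the other inputs have a finite moment of some order $r>p$. Let $f$ be the density of the absolutely continuous part of the output law $\mu$. Then $N^{1+o(1)}$ deterministic operations produce a measure $\nu_N$ with at most $N$ atoms such that
\begin{equation}\label{e.zador}
\lim_{N\to\infty}N\,W_p(\mu,\nu_N)=\frac{1}{2(p+1)^{1/p}}\left(\int f^{1/(p+1)}\,\id x\right)^{(p+1)/p}.
\end{equation}
No sequence of $N$-atom measures has a smaller limit.
\end{corollary}

The proofs have three parts. For one addition, we reveal the binary digits of both operands from the top and follow only the heaviest partial sums. A few short cyclic convolutions estimate how their masses branch. The resulting error is a small fraction of $e_{N,p}$ (Corollary~\ref{c.one-sum}). Next, this kind of relative bound passes from any node to the output. Given the rest of the tree, the output is an affine or fractional linear function of the node, and such a function stretches the error and the optimal error by comparable factors. Finally, in a long sum the centred rounding errors grow like a square root, and Kesten's concentration inequality shows that the optimal error grows at least as fast.

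\subsection{Outline of the article}
Section~\ref{s.not-def} collects notation and the results we quote. Section~\ref{s.algorithm} defines the algorithm for one addition. Section~\ref{s.analysis} analyzes it and proves the main results. Section~\ref{s.hardness} contains the hardness reductions, and Section~\ref{s.discussion} compares the method with Monte Carlo and lists open questions.

\section{Notation, definitions and prerequisites}\label{s.not-def}
The size $N$ is fixed from now on and we write $e_p=e_{N,p}$. The image of $\mu$ under a map $g$ is $g_*\mu$. When $W_p$ or $e_p$ is applied to random variables, it refers to their laws.

The parameter $\Lambda$ is that of the theorem being proved. We write $\CO^*(x)$ for a quantity bounded by
\[
x\,\Lambda^{\CO(1)}\exp\big(\CO(\sqrt{\log N\log\Lambda})\big)
\]
with absolute constants. The meaning does not change if $N$ is replaced by $N\Lambda^{\CO(1)}$ under the square root.

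The cost model has no rounding operation. Integer parts and residues of numbers below $2^L$ take $\CO(L)$ operations. Power series evaluate $\log_2$ on $[1,2]$ and $s\mapsto2^s$ on $[0,2]$ to accuracy $2^{-L}$ in $L^{\CO(1)}$ operations. A cyclic convolution of length $m$ takes $\CO(m\log^2(2m))$ operations \cite{CK}.

\subsection{Wasserstein distances and surrogates}
For $p\ge1$, $W_p(\mu,\nu)$ is the infimum of $\BE[|X-Y|^p]^{1/p}$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Sending each point to a nearest atom gives
\begin{equation}\label{e.centres}
e_p(\mu)=\inf_{\#\CC\le N}\|\dist(\cdot,\CC)\|_{L^p(\mu)},
\end{equation}
and the triangle inequality gives
\begin{equation}\label{e.lipschitz}
|e_p(\mu)-e_p(\nu)|\le W_p(\mu,\nu).
\end{equation}

\begin{definition}
Let $\mu,\hat\mu$ be compactly supported probability measures. We call $\hat\mu$ a \emph{$(\delta,\gamma)$-surrogate} of $\mu$ if $W_p(\mu,\hat\mu)\le\delta\,e_p(\mu)+\gamma$ for every $p\in[1,\infty)$.
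\end{definition}

\begin{lemma}\label{l.surrogate}
Let all measures below be supported in a compact interval $I$.
\begin{enumerate}
\item[(a)] If $\hat\mu_\omega$ is a $(\delta,\gamma)$-surrogate of $\mu_\omega$ for every $\omega$, then $\int\hat\mu_\omega\,\id\BP(\omega)$ is a $(\delta,\gamma)$-surrogate of $\int\mu_\omega\,\id\BP(\omega)$.
\item[(b)] Let $g\in C^1(I)$ satisfy $\sup|g'|\le\kappa\inf|g'|$ and $\sup|g'|\le\Gamma$. If $\hat\mu$ is a $(\delta,\gamma)$-surrogate of $\mu$, then $g_*\hat\mu$ is a $(\kappa\delta,\Gamma\gamma)$-surrogate of $g_*\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), call the mixtures $\hat\mu$ and $\mu$, and let $\#\CC\le N$. Mixing the monotone couplings and applying Minkowski's inequality yields
\[
W_p(\mu,\hat\mu)\le\left(\int\big(\delta\|\dist(\cdot,\CC)\|_{L^p(\mu_\omega)}+\gamma\big)^p\,\id\BP(\omega)\right)^{1/p}\le\delta\|\dist(\cdot,\CC)\|_{L^p(\mu)}+\gamma .
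\]
Now take the infimum over $\CC$.

For (b), let $m=\inf|g'|$. If $m=0$, then $g$ is constant. Otherwise $g^{-1}$ is $(1/m)$-Lipschitz on $g(I)$. In \eqref{e.centres} for $g_*\mu$ we may take $\CC\subset g(I)$, so $e_p(g_*\mu)\ge m\,e_p(\mu)$. Combine this with $W_p(g_*\mu,g_*\hat\mu)\le\sup|g'|\,W_p(\mu,\hat\mu)$.
\end{proof}

\subsection{The theorems of Zador and Kesten}
\begin{theorem}[Zador; Theorem 6.2 in \cite{GL}]\label{thm.zador}
If $\mu$ has a finite moment of some order $r>p$ and $f$ is the density of its absolutely continuous part, then $Ne_{N,p}(\mu)$ converges to the right-hand side of \eqref{e.zador}.
\end{theorem}

Let $Q(X;r)=\sup_x\BP(x\le X\le x+r)$ be the concentration function. Adding an independent variable to $X$ does not increase it. We use the following special case of Kesten's inequality.

\begin{theorem}[Kesten \cite{Kesten}]\label{thm.kesten}
There is an absolute constant $C_K\ge1$ such that, if $X_1,\dots,X_n$ are independent and $Q(X_i;r)\le\alpha\le1/2$ for all $i$, then $Q(X_1+\dots+X_n;r)\le C_K\alpha/\sqrt n$.
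\end{theorem}

\subsection{Optimal quantizer of a discrete distribution}
For $p\in\{1,2\}$, an optimal $N$-atom quantizer of a measure with $S$ sorted atoms can be computed exactly. The algorithm of Wu \cite{Wu} takes $\CO(NS)$ steps, and that of Schieber \cite{Schieber} takes $S\,2^{\CO(\sqrt{\log N\log\log S})}$ steps when $N\ge\log S$; see \cite[Theorems 3 and 5, Sections 1.2 and 4.2]{GLMNSS}. A step evaluates the one-point error of a block of consecutive atoms. With prefix sums, and a binary search for the weighted median, this costs $\CO(\log S)$ operations.

\begin{lemma}\label{l.final}
Let $p\in\{1,2\}$. Given a measure $\hat\mu$ with $N\Lambda^{\CO(1)}$ atoms and $W_p(\mu,\hat\mu)\le(\varepsilon e_p(\mu)+2^{-b})/2$, one can compute an $N$-atom measure $\nu$ satisfying \eqref{e.main} in $\CO^*(N)$ operations.
\end{lemma}
\begin{proof}
Let $\nu$ be an optimal quantizer of $\hat\mu$. By \eqref{e.lipschitz},
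\[
W_p(\mu,\nu)\le W_p(\mu,\hat\mu)+e_p(\hat\mu)\le e_p(\mu)+2W_p(\mu,\hat\mu).\qedhere
\]
\end{proof}

\section{A quantization algorithm for sums}\label{s.algorithm}
Let $U,V$ be independent with values in $\{0,\dots,2^L-1\}$. For $0\le j\le L$ define the \emph{state at level $j$} by
\[
Z_j=\lfloor U/2^j\rfloor+\lfloor V/2^j\rfloor ,
\]
and let $q_j$ be its law. Then $Z_L=0$ and $Z_0=U+V$. The difference $Z_{j-1}-2Z_j$ is the sum of two binary digits, so it lies in $\{0,1,2\}$. Put
\[
w_j(z,d)=\BP(Z_j=z,\ Z_{j-1}=2z+d),\qquad d\in\{0,1,2\}.
\]
Every integer sequence with $z_{l-1}-2z_l\in\{0,1,2\}$ for all $l$ satisfies
\begin{equation}\label{e.nesting}
2^iz_i\in\big[2^jz_j,\ 2^j(z_j+2)\big),\qquad i\le j .
\end{equation}
Thus a state at level $j$ locates the sum in an interval of length $2^{j+1}$.

Given a set $A$ of states, we call numbers $\hat w_j(z,d)$, $z\in A$, \emph{valid estimates on $A$} if
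\begin{equation}\label{e.valid}
\hat w_j(z,d)\ge w_j(z,d)\quad\text{and}\quad\sum_{z\in A}\sum_{d=0}^2\big(\hat w_j(z,d)-w_j(z,d)\big)\le\tfrac15\,q_j(A^c).
\end{equation}
Section~\ref{ss.prelim} shows how to obtain them.

\begin{definition}\label{def.algorithm}
Let $h\ge1$ be an integer. The measure $\SFS(U,V,h)$ is built as follows. Start with $\rho_L=\delta_0$ and $A_L=\{0\}$. For $j=L,L-1,\dots,1$:
\begin{enumerate}
\item \emph{Estimate.} Compute valid estimates $\hat w_j$ on $A_j$.
\item \emph{Split.} For each $z\in A_j$, divide the mass $\rho_j(z)$ among $2z,2z+1,2z+2$ in proportion to $\hat w_j(z,0),\hat w_j(z,1),\hat w_j(z,2)$. If all three vanish, send it to $2z$. Call the resulting measure $\rho'_{j-1}$.
\item \emph{Prune.} Let $A_{j-1}$ consist of the $5h$ heaviest states of $\rho'_{j-1}$, or of its whole support if that is smaller. Let $\rho_{j-1}$ be the restriction of $\rho'_{j-1}$ to $A_{j-1}$. Every other state $z$ is \emph{retired}: its mass is placed in the output at the point $2^{j-1}z$.
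\end{enumerate}
Finally, add $\rho_0$ to the output.
\end{definition}

The output is a probability measure on $\{0,\dots,2^{L+1}-1\}$ with at most $5h(2L+1)$ atoms.

\begin{remark}
A pruned search through dyadic scales is also the basis of \cite[Algorithm 6.1]{IP}, where the states are disjoint cells. Here the intervals in \eqref{e.nesting} overlap, and this is deliberate. The dyadic cell containing $U+V$ depends on carries from all lower digits. The state $Z_j$ does not, so its law is a convolution and remains one after reduction modulo any integer.
\end{remark}

\section{Analysis of the algorithm}\label{s.analysis}
Throughout this section $L\le\Lambda^{\CO(1)}$ and $h\le N\Lambda^{\CO(1)}$.

\subsection{Preliminary results}\label{ss.prelim}
We estimate the mass of a state by the smallest mass of its residue class over several moduli, as in the count-min sketch \cite{CM}. The first half of the next proof is the deterministic hashing of Chan and Lewenstein \cite{CL}. The second half makes it tolerate mass outside the known set.

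\begin{lemma}\label{l.moduli}
Let $A\subset\{0,\dots,2^{L+1}\}$ have $M\le5h$ elements, $M\ge1$. In $\CO^*(N)$ operations one can find a set $\CM$ of $\Lambda^{\CO(1)}$ positive integers, each of size $\CO^*(N)$, such that every $w:\{0,\dots,2^{L+1}\}\to[0,\infty)$ satisfies
\[
\sum_{z\in A}\Big(\min_{m\in\CM}\sum_{z'\equiv z\ (\mathrm{mod}\ m)}w(z')-w(z)\Big)\le\frac15\sum_{z'\notin A}w(z').
\]
\end{lemma}
\begin{proof}
We use one observation twice. If $z\neq z'$ and $m$ divides $z-z'$, then $m\pi$ divides $z-z'$ for at most $L+1$ primes $\pi$.

Let $s=\lceil(\log(2M)/\log\Lambda)^{1/2}\rceil$ and $P=(L+1)\lceil(2M)^{1/s}\rceil$. For $B\subset A$, let $c(m)$ count the pairs $(z,z')\in B\times A$ with $z\ne z'$ and $z\equiv z'\pmod m$. By the observation, the average of $c(m\pi)$ over the first $P$ primes $\pi$ is at most $(2M)^{-1/s}c(m)$. Start from $m=1$ and multiply $s$ times by the best of these primes. The resulting $m$ has
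\[
c(m)\le c(1)/(2M)\le\#B/2 .
\]
Hence at least half of the elements of $B$ are \emph{isolated} by $m$, meaning that no other element of $A$ is in their residue class. Begin with $B=A$, remove the isolated elements, and repeat. This gives moduli $m_1,\dots,m_n$ with $n\le\log_2M+1$, and a partition $A=B_1\cup\dots\cup B_n$ such that $m_i$ isolates every element of $B_i$.

Let $\CM$ consist of the products $m_i\pi$, where $\pi$ runs through the first $5n(L+1)$ primes. Fix $z\in B_i$. Averaging over $\pi$ and using the observation again,
\[
\min_\pi\sum_{z'\equiv z\ (\mathrm{mod}\ m_i\pi)}w(z')-w(z)\le\frac1{5n}\sum_{\substack{z'\notin A\\ z'\equiv z\ (\mathrm{mod}\ m_i)}}w(z').
\]
The elements of $B_i$ lie in distinct classes modulo $m_i$. Summing over $z\in B_i$ and then over $i$ proves the inequality.

It remains to check the sizes. Both $(2M)^{1/s}$ and $\Lambda^s$ are $\CO^*(1)$. The $P$-th prime is $\CO(P\log P)$, so $m_i\le2M\Lambda^{\CO(s)}=\CO^*(N)$. The construction evaluates $c$ at $nsP=\CO^*(1)$ arguments, and each evaluation takes $M\Lambda^{\CO(1)}$ operations by sorting residues.
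\end{proof}

\begin{lemma}\label{l.cost}
The measure $\SFS(U,V,h)$ can be computed in $\CO^*(N)$ operations in each of the following cases:
\begin{enumerate}
\item[(i)] the laws of $U$ and $V$ are given as lists of $N\Lambda^{\CO(1)}$ atoms;
\item[(ii)] $V=0$ and the CDF of $U$ can be evaluated in $\CO(1)$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
Splitting and pruning only require sorting $\CO(h)$ numbers, so the issue is the estimation step. In case (ii), each $w_j(z,d)$ is zero or a difference of two CDF values, and we take $\hat w_j=w_j$.

In case (i), apply Lemma~\ref{l.moduli} to $A_j$. For $m\in\CM$ and $d'\in\{0,1\}$, form the vector
\[
\alpha_{d'}(x)=\BP\big(\lfloor U/2^j\rfloor\equiv x\ (\mathrm{mod}\ m),\ \lfloor U/2^{j-1}\rfloor\equiv d'\ (\mathrm{mod}\ 2)\big),\qquad 0\le x<m,
\]
and define $\beta_{d''}$ from $V$ in the same way. Writing $*$ for cyclic convolution, independence gives
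\[
\sum_{z'\equiv z\ (\mathrm{mod}\ m)}w_j(z',d)=\sum_{d'+d''=d}(\alpha_{d'}*\beta_{d''})(z\bmod m).
\]
Four convolutions of length $m$ therefore yield all these sums. Let $\hat w_j(z,d)$ be their minimum over $m\in\CM$. Lemma~\ref{l.moduli}, applied to $w_j(\cdot,d)$ and summed over $d$, gives \eqref{e.valid}. There are $L$ levels and $\Lambda^{\CO(1)}$ moduli at each, so the total cost is $\CO^*(N)$.
\end{proof}

\subsection{An upper bound for one addition}
The error is controlled by the mass that the best $h$ states miss at each level,
\[
\tau_j=\min_{\#H\le h}q_j(H^c).
\]

\begin{theorem}\label{thm.coupling}
There is a coupling of a variable $\zeta$ distributed as $U+V$ and a variable $\hat\zeta\sim\SFS(U,V,h)$ such that $\zeta-\hat\zeta=\sum_{j=0}^{L-1}\Delta_j$, at most one $\Delta_j$ is nonzero, and
\begin{equation}\label{e.coupling}
|\Delta_j|\le2^{j+2},\qquad\BP(\Delta_j\ne0)\le\frac54\sum_{l=j}^{L-1}\left(\frac32\right)^{l-j}\tau_l .
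\end{equation}
\end{theorem}
\begin{proof}
Let $\zeta_L,\dots,\zeta_0$ be the Markov chain that starts at $0$ and moves from $z$ at level $j$ to $2z+d$ with probability $w_j(z,d)/q_j(z)$. Although $(Z_j)$ need not be Markov, induction shows that $\zeta_j\sim q_j$. Put $\zeta=\zeta_0$.

Let $(\hat\zeta_j)$ be the chain that starts at $0$ and moves according to the proportions in the splitting step. It stops at level $0$, or earlier if its state is retired. If it stops at level $j$, put $\hat\zeta=2^j\hat\zeta_j$. Then $\hat\zeta\sim\SFS(U,V,h)$, and $\rho'_j(z)$ is the probability that the chain reaches $z$ at level $j$. Couple the steps of the two chains maximally for as long as they have agreed, and independently afterwards.

Let $G_j$ be the event that $\hat\zeta_i=\zeta_i\in A_i$ for all $i\ge j$, and let $u_j=1-\BP(G_j)$. Then $u_L=0$ and $q_j(A_j^c)\le u_j$. We bound $u_{j-1}$ in two steps.

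\emph{Splitting.} Let $z\in A_j$ with $q_j(z)>0$, and put $\hat q(z)=\sum_d\hat w_j(z,d)$. Since $\hat w_j\ge w_j$, each transition probability of the second chain at $z$ is at least $q_j(z)/\hat q(z)$ times that of the first. The chains thus separate at $z$ with conditional probability at most $1-q_j(z)/\hat q(z)$. Moreover
\[
q_j(z)\big(1-q_j(z)/\hat q(z)\big)\le\hat q(z)-q_j(z).
\]
Let $G'=G_j\cap\{\hat\zeta_{j-1}=\zeta_{j-1}\}$ and $u'=1-\BP(G')$. Summing over $z$ and using \eqref{e.valid},
\[
u'\le u_j+\tfrac15q_j(A_j^c)\le\tfrac65u_j .
\]

\emph{Pruning.} Let $H$ attain $\tau_{j-1}$. The chains agree on $G'$, so $\rho'_{j-1}(H^c)\le\tau_{j-1}+u'$. If a state is retired at this level, then at least $4h$ states outside $H$ are kept, and each is at least as heavy as the retired one. Every retired state therefore has mass at most $\rho'_{j-1}(H^c)/(4h)$, and
\[
\rho'_{j-1}(H\setminus A_{j-1})\le\tfrac14(\tau_{j-1}+u').
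\]
On $G'\setminus G_{j-1}$ the common state lies in $H^c$ or in $H\setminus A_{j-1}$. Consequently
\[
u_{j-1}\le u'+\tau_{j-1}+\tfrac14(\tau_{j-1}+u')\le\tfrac32u_j+\tfrac54\tau_{j-1}.
\]

Iterating from $u_L=0$ bounds $u_j$ by the last expression in \eqref{e.coupling}. Let $\Delta_j=\zeta-\hat\zeta$ on $G_{j+1}\setminus G_j$ and $\Delta_j=0$ elsewhere. By \eqref{e.nesting}, on $G_{j+1}$ both variables lie in one interval of length $2^{j+2}$. On $G_0$ they are equal. This proves the theorem.
\end{proof}

Mistakes multiply by at most $3/2$ per level while their cost halves. The next result follows from this. Its choice of the sets $H_l$ is that of \cite[Lemma 4.1]{IP}, and goes back to coreset constructions \cite{HM}.

\begin{corollary}\label{c.one-sum}
If $K\ge1$ is an integer and $h=(2K+3)N$, then $\SFS(U,V,h)$ is a $(40/K,0)$-surrogate of the law of $U+V$.
\end{corollary}
\begin{proof}
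Since $\frac32\,2^{-p}\le\frac34$, Theorem~\ref{thm.coupling} gives
\[
\BE|\zeta-\hat\zeta|^p\le\frac54\,4^p\sum_l2^{lp}\tau_l\sum_{i\ge0}\left(\frac34\right)^i=5\cdot4^p\sum_l2^{lp}\tau_l .
\]
Let $\#\CC\le N$ and $D=\dist(U+V,\CC)$. Let $H_l$ be the set of integers $z$ for which $[2^lz,2^l(z+2)]$ is within distance $K2^l$ of $\CC$. Then $\#H_l\le(2K+3)N$, and \eqref{e.nesting} yields $\tau_l\le\BP(Z_l\notin H_l)\le\BP(D>K2^l)$. Summing a geometric series,
\[
\sum_l2^{lp}\tau_l\le2\,\BE[(D/K)^p].
\]
Hence $W_p(\zeta,\hat\zeta)\le4\cdot10^{1/p}\,\BE[D^p]^{1/p}/K$. Take the infimum over $\CC$.
\end{proof}

\begin{remark}
If $U+V$ takes at most $N$ values, then $e_p=0$ and the output is exact. The corollary thus extends almost linear deterministic sparse convolution \cite{BN} to results that are only approximately sparse.
\end{remark}

\subsection{Error propagation through an expression}
Fix a $b$-admissible expression and set
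\[
R=2^{(b+1)k},\qquad\Gamma=R^{3k},\qquad\delta=\frac{\varepsilon}{8k},\qquad\gamma=\frac{2^{-b}}{8k}.
\]
For a node $v$ whose subtree has $\ell$ leaves, put $R_v=2^{(b+1)\ell-1}\le R$. Its \emph{range} is $J_v=[1/R_v,R_v]$ if $v$ is positive, and $J_v=[-R_v,R_v]$ otherwise. Inputs lie in their ranges. If $v$ has children $v',v''$, then $R_v=2R_{v'}R_{v''}$, so the operation at $v$ maps $J_{v'}\times J_{v''}$ into $J_v$.

\begin{lemma}\label{l.path}
Let $v$ be a node, and give each sibling of a node on the path from $v$ to the root a fixed value in its range. The output is then a function $\varphi$ of the value at $v$, and $|\varphi'|\le\Gamma$ on $J_v$. If $v$ is not positive, $\varphi$ is affine. If $v$ is positive, then $\sup_I|\varphi'|\le16\inf_I|\varphi'|$ on every interval $I\subset J_v$ with $\max I\le4\min I$.
\end{lemma}
\begin{proof}
The function $\varphi$ is a composition of fewer than $k$ maps of the forms $\pm x+c$, $cx$, $x/c$ and $c/x$. Each has derivative at most $R^3$ in absolute value on the relevant range. If $v$ is not positive, the form $c/x$ does not occur, so $\varphi$ is affine.

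If $v$ is positive, consider the last map of the form $c/x$. All later maps are affine. All earlier ones act inside a denominator, so they are $x+c$, $cx$, $x/c$ or $c/x$ with $c>0$. Hence $\varphi$ is an affine function of a fractional linear map with nonnegative coefficients. It follows that $|\varphi'(x)|$ is a constant multiple of $(c_1x+c_2)^{-2}$ with $c_1,c_2\ge0$, and $c_1x+c_2$ varies by a factor of at most $4$ on $I$.
\end{proof}

\begin{lemma}\label{l.node}
Let $v$ be a node. If $v$ is a leaf, let $\sigma$ be the law of its input. Otherwise let $\sigma$ be the law of $X\circ Y$, where $\circ$ is the operation at $v$ and $X,Y$ are independent, with $N\Lambda^{\CO(1)}$ atoms each in the ranges of the children. Then $\sigma$ is a finite mixture $\sum_i\lambda_i\sigma_i$, and in $\CO^*(N)$ operations one can compute $\hat\sigma=\sum_i\lambda_i\hat\sigma_i$ such that:
\begin{enumerate}
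\item[(a)] $\hat\sigma_i$ is a $(\delta/16,\gamma/\Gamma)$-surrogate of $\sigma_i$;
\item[(b)] both are supported in a compact interval $I_i\subset J_v$, with $\max I_i\le4\min I_i$ if $v$ is positive;
\item[(c)] $\hat\sigma$ has at most $N\Lambda^{\CO(1)}$ atoms, a bound that does not depend on the number of atoms of $X$ and $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta=\gamma/(2R\Gamma)$. Cover $[-R,R]$ by the \emph{central class} $(-\theta,\theta]$ and the classes $(2^n\theta,2^{n+1}\theta]$ and $(-2^{n+1}\theta,-2^n\theta]$, where $n\ge0$ and $2^n\theta\le R$. There are $\Lambda^{\CO(1)}$ classes. Since $\theta<1/R$, a positive node never takes a value in the central class.

For a leaf, let the $\sigma_i$ be the conditional laws given the class, and let $I_i$ be the closure of the class intersected with $J_v$. For any other node, condition on the classes of both $X$ and $Y$, which preserves their independence. Let $I_i$ be the convex hull of $\supp\sigma_i$; its endpoints come from the extreme atoms of the operands. At a positive node each operand then varies by a factor of at most $2$, so the ratio bound in (b) holds.

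Fix a component. If it is a product with a factor in the central class, or a quotient with its numerator there, then $I_i\subset[-R\theta,R\theta]$. Any Dirac measure in $I_i$ then serves as $\hat\sigma_i$. In every other case we can write the variable as $\psi(U'+V')$, with $U',V'$ independent and in $[0,1]$:
\begin{itemize}
\item For a leaf, $V'=0$ and $\psi$ is the increasing affine map taking $(0,1]$ onto the class.
\item For $X\pm Y$, take $U'=(R+X)/(2R)$, $V'=(R\pm Y)/(2R)$ and $\psi(s)=2R(s-1)$.
\item For $XY$, let $x_0,y_0$ be the smallest values of $|X|,|Y|$. Take $U'=\log_2(|X|/x_0)$, $V'=\log_2(|Y|/y_0)$ and $\psi(s)=\pm x_0y_02^s$, with the sign of $XY$. For $X/Y$, first replace $Y$ by $1/Y$.
\end{itemize}
In each case $\sup|\psi'|\le4\inf|\psi'|$ and $\sup|\psi'|\le4R$ on $[0,2]$.

Let $L=\lceil\log_2(33R\Gamma/\gamma)\rceil$, $K=\lceil2560/\delta\rceil$ and $h=(2K+3)N$. Round $2^LU'$ and $2^LV'$ separately, with error at most $2$, to variables $U,V$ in $\{0,\dots,2^L-1\}$. For a leaf take $U=\lceil2^LU'\rceil-1$ and $V=0$, so that the CDF of $U$ is available. Compute $\SFS(U,V,h)$ by Lemma~\ref{l.cost} and rescale it by $2^{-L}$.

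We have $|2^{-L}(U+V)-(U'+V')|\le2^{2-L}$. By Corollary~\ref{c.one-sum} and \eqref{e.lipschitz}, the rescaled measure is a $(\delta/64,2^{3-L})$-surrogate of the law of $U'+V'$. By Lemma~\ref{l.surrogate}(b), its image under $\psi$ is a $(\delta/16,32R\,2^{-L})$-surrogate of $\sigma_i$. To obtain $\hat\sigma_i$, evaluate $\psi$ at the atoms to accuracy $2^{-L}$ and project them onto $I_i$. The projection is $1$-Lipschitz and fixes $\sigma_i$, so the additive error is at most $33R\,2^{-L}\le\gamma/\Gamma$. This proves (a).

There are $\Lambda^{\CO(1)}$ components, each with at most $5h(2L+1)$ atoms and cost $\CO^*(N)$. This proves (c) and the bound on the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Process the $2k-1$ nodes, children before parents. At a node $v$, apply Lemma~\ref{l.node} to its input or to the computed laws of its children. Then replace the subtree at $v$ by a leaf carrying an independent variable with law $\hat\sigma$. By part (c) of that lemma the number of atoms does not build up, so the total cost is $\CO^*(N)$.

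Let $\mu_t$ be the exact output law of the expression after $t$ replacements. Then $\mu_0=\mu$, and $\mu_{2k-1}$ is the measure computed at the root. Consider replacement $t$, at the node $v$, and condition on all current leaves outside the subtree of $v$. They are independent of the value at $v$, and they determine the map $\varphi$ of Lemma~\ref{l.path}. Therefore
\[
\mu_{t-1}=\BE\Big[\sum_i\lambda_i\,\varphi_*\sigma_i\Big],\qquad\mu_t=\BE\Big[\sum_i\lambda_i\,\varphi_*\hat\sigma_i\Big].
\]
By Lemmas~\ref{l.path}, \ref{l.node} and \ref{l.surrogate}(b), each $\varphi_*\hat\sigma_i$ is a $(\delta,\gamma)$-surrogate of $\varphi_*\sigma_i$. By Lemma~\ref{l.surrogate}(a), $\mu_t$ is a $(\delta,\gamma)$-surrogate of $\mu_{t-1}$.

Put $E_t=W_p(\mu,\mu_t)$. Using \eqref{e.lipschitz},
\[
E_t\le E_{t-1}+\delta e_p(\mu_{t-1})+\gamma\le(1+\delta)E_{t-1}+\delta e_p(\mu)+\gamma .
\]
Since $E_0=0$ and $(1+\delta)^{2k}\le2$, we get
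\[
E_{2k-1}\le4k\big(\delta e_p(\mu)+\gamma\big)=\tfrac12\big(\varepsilon e_p(\mu)+2^{-b}\big).
\]
Lemma~\ref{l.final} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.zador}]
The output is a polynomial of degree at most one in each input outside the denominators. Its coefficients are bounded functions of the remaining inputs. By independence, $\mu$ has a finite moment of order $r$.

Project each input outside the denominators onto $[-2^b,2^b]$. This changes it by $\CO(2^{-b(r-p)/p})$ in $L^p$. Replace these inputs one at a time. The output is affine in the replaced input, with a slope that is independent of it and bounded in $L^p$ uniformly in $b$. The output thus also changes by $\CO(2^{-b(r-p)/p})$ in $L^p$.

Apply Theorem~\ref{thm.main} with $\varepsilon=1/\log_2(2N)$ and $b=\lceil c\log_2(2N)\rceil$ for a large constant $c$. The cost is $N^{1+o(1)}$, and by \eqref{e.lipschitz},
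\[
e_{N,p}(\mu)\le W_p(\mu,\nu_N)\le(1+\varepsilon)e_{N,p}(\mu)+\CO(N^{-2}).
\]
Theorem~\ref{thm.zador} gives both claims.
\end{proof}

\subsection{Error bounds for long sums}
The previous proof adds the errors of the nodes, and so needs a number of guard atoms polynomial in $k$. For sums we do better by bounding the optimal error from below. Put
\[
g_1(t)=\min(t,\sqrt t),\qquad g_2(t)=\sqrt t,\qquad C_0=18C_K .
\]
Both functions are increasing, concave and zero at $0$. They are therefore subadditive and satisfy $g_p(at)\le a\,g_p(t)$ for $a\ge1$.

\begin{lemma}\label{l.spread}
Let $(Y_i,Z^i)$ be finitely many independent pairs of bounded random variables, with $Z^i$ integer-valued and $0\le Y_i-rZ^i<2r$. Let $\tau^i=\min_{\#H\le h}\BP(Z^i\notin H)$ and $t=\sum_i\tau^i$. If $h\ge C_0N$ and $p\in\{1,2\}$, then
\[
e_p\Big(\sum_iY_i\Big)\ge\frac{h}{3C_0N}\,r\,g_p(t).
\]
\end{lemma}
\begin{proof}
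We extract from each summand a well-spread part of probability $\tau^i$. If $\tau^i=0$, put $B_i=0$. Otherwise let $q$ be the law of $Z^i$ and let $\vartheta>0$ be its $h$-th largest mass, so that $\sum_z\min(q(z),\vartheta)=h\vartheta+\tau^i$. Independently for each $i$, draw $B_i\in\{0,1\}$ with
\[
\BP(B_i=1\mid Y_i,Z^i)=\frac{\tau^i}{h\vartheta+\tau^i}\,\min\Big(1,\frac{\vartheta}{q(Z^i)}\Big).
\]
Then $\BP(B_i=1)=\tau^i$ and $\BP(Z^i=z\mid B_i=1)\le1/h$ for every $z$. If $Y_i$ lies in a given interval of length $r$, then $Z^i$ has at most three possible values. Given $B_i=1$ we thus have $Q(Y_i;r)\le3/h\le1/2$.

Condition on all the $B_i$, which keeps the $Y_i$ independent. Put $Y=\sum_iY_i$ and $n=\sum_iB_i$, and suppose $n\ge1$. Theorem~\ref{thm.kesten} gives $Q(Y;r)\le3C_K/(h\sqrt n)$ for the conditional law. Let $\#\CC\le N$ and $a=h\sqrt n/(C_0N)\ge1$. The points within distance $ar$ of $\CC$ are covered by at most $3aN$ intervals of length $r$, whose total conditional probability is at most $9C_K/C_0=1/2$. Removing the conditioning,
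\[
\BE\big[\dist(Y,\CC)^p\big]\ge\frac12\left(\frac{hr}{C_0N}\right)^p\BE\big[n^{p/2}\big].
\]
For $p=2$ the claim follows from $\BE n=t$. For $p=1$, H\"older's inequality gives $t^3\le(\BE\sqrt n)^2\,\BE n^2$. Since $\BE n^2\le t+t^2$, we get $\BE\sqrt n\ge t/\sqrt{1+t}\ge g_1(t)/\sqrt2$, and $2\sqrt2<3$.
\end{proof}

The next bound does not depend on the number of additions performed side by side.

\begin{theorem}\label{thm.round}
Let $U_1,V_1,\dots,U_n,V_n$ be independent with values in $\{0,\dots,2^L-1\}$, and let $Y=\sum_i(U_i+V_i)$. Let $\hat Y$ be a sum of independent variables with laws $\SFS(U_i,V_i,h)$. If $h\ge C_0N$ and $p\in\{1,2\}$, then
\[
W_p\big(Y-\BE Y,\ \hat Y-\BE\hat Y\big)\le\frac{120\,C_0LN}{h}\,e_p(Y).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm.coupling} independently to each pair, and mark the quantities of pair $i$ with a superscript. Put $t_l=\sum_i\tau^i_l$ and $s_j=\sum_i\BP(\Delta^i_j\ne0)$.

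For fixed $j$, the sum $\sum_i(\Delta^i_j-\BE\Delta^i_j)$ has $L^2$ norm at most $2^{j+2}\sqrt{s_j}$ by independence. Its $L^1$ norm is also at most $2^{j+3}s_j$ by the triangle inequality. Its $L^p$ norm is therefore at most $2^{j+3}g_p(s_j)$. By \eqref{e.coupling} and the properties of $g_p$, the distance in the statement is at most
\[
\sum_j2^{j+3}g_p(s_j)\le10\sum_l2^lg_p(t_l)\sum_{j\le l}\left(\frac34\right)^{l-j}\le40\sum_{l=0}^{L-1}2^lg_p(t_l).
\]
By \eqref{e.nesting}, Lemma~\ref{l.spread} applies to the pairs $(U_i+V_i,Z^i_l)$ with $r=2^l$. It bounds each term $2^lg_p(t_l)$ by $3C_0Ne_p(Y)/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sums}]
Let $d=\lceil\log_2k\rceil$ and append zero summands until there are $2^d$. Set
\[
a=b+d+2,\qquad L=2b+2d+4,\qquad\delta=\frac{\varepsilon}{4(d+1)},\qquad h=\left\lceil\frac{120\,C_0LN}{\delta}\right\rceil .
\]
Replace $X_i$ by the integer $U_i=\lceil2^a(X_i+2^b)\rceil$, whose CDF is read off from that of $X_i$. In round $1$, replace each $U_i$ by a variable with law $\SFS(U_i,0,h)$. In each of the rounds $2,\dots,d+1$, pair up the current variables and replace each pair $U,V$ by a variable with law $\SFS(U,V,h)$. All new variables are independent. Round $t$ uses bit length $a+b+1+t\le L$, which accommodates its operands.

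Let $\mu_t$ be the law of $2^{-a}$ times the sum of the variables present after $t$ rounds, translated to have the same mean as $\mu$. Let $E_t=W_p(\mu,\mu_t)$. Rounding the inputs adds between $0$ and $2^{d-a}$ to the sum, so $E_0\le2^{-b-2}$. Theorem~\ref{thm.round} and \eqref{e.lipschitz} give
\[
E_t\le E_{t-1}+\delta e_p(\mu_{t-1})\le(1+\delta)E_{t-1}+\delta e_p(\mu).
\]
Since $(1+\delta)^{d+1}\le2$,
\[
E_{d+1}\le2\big(2^{-b-2}+(d+1)\delta e_p(\mu)\big)=\tfrac12\big(\varepsilon e_p(\mu)+2^{-b}\big).
\]
After the last round a single variable remains. As the mean of $\mu$ is given, we can compute $\mu_{d+1}$ and apply Lemma~\ref{l.final}.

Every intermediate law has at most $5h(2L+1)\le N\Lambda^{\CO(1)}$ atoms. There are fewer than $4k$ calls to $\SFS$, each of cost $\CO^*(N)$. If the summands are identically distributed, pair them in order. Each round then has at most three distinct calls: for blocks with no appended zeros, for blocks with only zeros, and for one mixed block.
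\end{proof}

\section{Hardness results}\label{s.hardness}
The reductions in this section use the same cost model as the algorithms.

\subsection{Exact mean-splitting}
The mean-split quantizer $T(\sigma,m)$ of \cite{BESS} cuts the line at the mean of $\sigma$ and repeats this on both conditional laws down to depth $m$. It then collapses each cell to its conditional mean. The 3SUM problem asks whether three sets $A_1,A_2,A_3$ of $n$ integers contain a solution of $a_1+a_2=a_3$. It was recently shown to be solvable in truly subquadratic time \cite{AVW}, but the best exponents known to us exceed $1.9$ \cite{3SUM}.

\begin{theorem}\label{thm.3sum}
A 3SUM instance of size $n$ can be solved with $\CO(n\log n)$ operations and one exact computation of $T(\mu_1*\mu_2,m)$, where $2^m=\CO(n)$ and $\mu_1,\mu_2$ have at most $2^{m+1}$ atoms.
\end{theorem}
\begin{proof}
Let $2^m$ be the least power of two exceeding $2n$. Form an increasing list that begins with $\min A_3-\frac12$ and continues with $c-\frac13,\ c,\ c+\frac13,\ c+\frac12$ for each $c\in A_3$. Extend it in steps of $1$ to length $2^{m+1}-1$. Consecutive entries differ by at least $\frac16$. Use the list to label the complete binary tree of depth $m$ in symmetric order (left subtree, node, right subtree). Each $c\in A_3$ labels a leaf, and $c\pm\frac13$ label internal nodes.

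Give the root mass $1$, and divide the mass of each node between its children so that the weighted mean of their labels is its own label. This is the sequential barycenter construction of Hill and Monticino \cite{HiMo}. Let $\chi$ be the resulting law on the leaf labels and $w>0$ its smallest mass. Each label is the conditional mean of $\chi$ on the leaves below it.

Let $G\ge1$ bound the absolute values of all labels and all elements of $A_1\cup A_2$. Put $\eta=w/(400G)$ and, writing $\mathrm{u}_B$ for the uniform law on $B$,
\[
\mu_1=(1-\eta)\chi+\eta\,\mathrm{u}_{A_1+4G},\qquad\mu_2=(1-\eta)\delta_0+\eta\,\mathrm{u}_{A_2-4G}.
\]
Then $\mu_1*\mu_2$ is $(1-\eta)^2\chi$ plus a measure of mass at most $2\eta$ on $[-6G,6G]$. On $[-G,G]$ the latter measure agrees with $\eta^2\,\mathrm{u}_{A_1}*\mathrm{u}_{A_2}$.

Suppose that a cell contains exactly the atoms of $\chi$ below some node. Its conditional mean then differs from the label of that node by at most $14G\eta/((1-\eta)^2w)<\frac16$. By induction on the depth, this holds for all cells, and every cut is at distance less than $\frac16$ from its label. The final cell around $c\in A_3$ thus lies in $(c-\frac12,c+\frac12)$, and its mass is
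\[
(1-\eta)^2\chi(\{c\})+\eta^2\,(\mathrm{u}_{A_1}*\mathrm{u}_{A_2})(\{c\}).
\]
The first term is known, and the second is positive exactly when $c\in A_1+A_2$.
\end{proof}

Unless 3SUM has an almost linear algorithm, exact mean-splitting is therefore more expensive than the near-optimal quantization of Theorem~\ref{thm.main}.

\subsection{The restrictions on the expression}
\begin{theorem}\label{thm.restrictions}
Consider \eqref{e.main} with $N=2$ and $p=\varepsilon=1$, to be achieved with a number of operations polynomial in $k$ and $b$.
\begin{enumerate}
\item[(a)] If this is possible when inputs may occur more than once, then the satisfying assignments of a CNF formula can be counted with polynomially many operations.
\item[(b)] If this is possible when a denominator may contain one subtraction, even when it is at least $2^{-b}$ in absolute value, then Subset Sum can be solved with polynomially many operations.
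\end{enumerate}
\end{theorem}
\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent fair bits. We use that the means of $\mu$ and $\nu$ differ by at most $W_1(\mu,\nu)$.

For (a), write the indicator of the formula as $\prod_{\text{clauses}}\big(1-\prod_{\ell}(1-\ell)\big)$, where each literal $\ell$ is $\xi_i$ or $1-\xi_i$. It takes at most two values, so $e_{2,1}(\mu)=0$. With $b=n+2$, the mean of $\nu$ gives the proportion of satisfying assignments to within $2^{-n-2}$.

For (b), let $a_1,\dots,a_n$ and the target $t$ be positive integers, and put $\eta=2^{-n-4}$. Divide $1$ by $\sum_iX_i-(n+t-\eta)$, where $X_i=1+a_i\xi_i$. A value of $b$ linear in the bit length of the instance suffices. The output is $1/\eta$ if $\sum_ia_i\xi_i=t$, and lies in $[-2,2]$ otherwise. Hence $e_{2,1}(\mu)\le2$ and $W_1(\mu,\nu)\le5$. The mean of $\mu$ is at least $14$ if there is a solution and at most $2$ if there is none. The mean of $\nu$ therefore exceeds $8$ exactly when there is a solution.
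\end{proof}

\section{Discussion and summary}\label{s.discussion}
For admissible expressions, one deterministic algorithm gives near-optimal accuracy at almost linear cost in $N$. The reason errors can be controlled is that each node is approximated relative to its own optimal error. The rest of the expression may amplify an error, but it then amplifies the optimal error by a comparable factor.

\subsection{Comments on the computational complexity}
The results are asymptotic and count exact real operations. We have not optimized the constant $C$, analyzed floating-point effects, or run experiments. At small sizes, such as the $N=64$ used for the arithmetic experiments in \cite{BESS}, forming all $N^2$ atoms will be faster than Lemma~\ref{l.cost}. The accuracy analysis still applies in that case, since the exact values $\hat w_j=w_j$ are valid estimates.

\subsection{Comparison with Monte Carlo}
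Fix an expression as in Corollary~\ref{c.zador}, with nonconstant output. The empirical measure needs at least a constant times $\eta^{-2}$ samples to reach expected Wasserstein-1 error $\eta$. Our algorithm needs at most $\eta^{-1-o(1)}$ operations. If the output law has a nonzero absolutely continuous part, the exponent $1$ is optimal, because by Theorem~\ref{thm.zador} any answer must list on the order of $1/\eta$ atoms.

The authors of \cite{BESS} also stress that the error of a Monte Carlo run is hard to assess. The algorithms of Theorems~\ref{thm.main} and~\ref{thm.sums} report their own error. Their last step computes $W_p(\hat\mu,\nu)$ exactly, and this number differs from $W_p(\mu,\nu)$ by at most $(\varepsilon W_p(\mu,\nu)+2^{-b})/2$.

\subsection{Open questions}
Exact sparse convolution has a deterministic algorithm with only polylogarithmic overhead \cite{BFN}. This suggests the following question.
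\begin{question}
Can the factor $\exp(C\sqrt{\log N\log\Lambda})$ be removed from \eqref{e.cost}?
\end{question}
Theorem~\ref{thm.sums} relies on reordering the sum and on Lemma~\ref{l.spread}. We have no analogue of either for a general tree.
\begin{question}
Can the cost be made almost linear in $k$ for all admissible expressions whose intermediate values stay in a fixed range?
\end{question}
Finally, Theorem~\ref{thm.restrictions} concerns unrestricted reuse of inputs and leaves room for limited dependence.
\begin{problem}
Find the cost of achieving \eqref{e.main} when a bounded number of inputs may occur more than once.
\end{problem}

\end{document}
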